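\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{Aone}{(A.1)}
\newtheorem*{Atwo}{(A.2)}
\newtheorem*{Athree}{(A.3)}
\newtheorem*{Cj}{(C.$j$)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\core}{core}

\title{\bf Conditional Variance Estimation in High Dimensions:\\ Conditions for Global Convergence without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional variance estimator (CVE) of Fertl and Bura needs no linearity condition, but its theory concerns the global minimizer of a nonconvex function of a fixed number of predictors. We modify its objective function by learning the metric of the slices, jittering their centers and using an ensemble of responses. The predictors may follow any unknown mixture of normal laws with finite variance whose components are not degenerate relative to the total covariance. Under an asymmetry condition on the link and the indices, and a mild condition on the additive error, \emph{every} stationary point of the sample objective yields the reduction to a prescribed accuracy, with high probability, after a final search in bounded dimension. The sample size need only be a constant multiple of the number $p$ of predictors, or of a ridge effective dimension that can be far smaller than $p$. Under a weaker condition, which admits links such as sums of squares, a polynomial-time algorithm succeeds with the same order of sample size. The constants do not depend on $p$, but they are not explicit.
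\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $X\in\real^p$ a vector of predictors with covariance matrix $\Sigma$, related by
\begin{equation}\label{model}
Y=g(B^TX)+\epsilon .
\end{equation}
The error $\epsilon$ is independent of $X$, the link $g$ is unknown, and $B\in\real^{p\times k}$ has known rank $k$. Sufficient dimension reduction seeks $\spn\{B\}$ from $n$ independent observations.

Inverse regression methods such as sliced inverse regression \cite{Li} are eigenvalue problems, and can be consistent whenever $p/n\to0$ \cite{LZL}. They require $\E(X\mid B^TX)$ to be linear. Forward methods, among them minimum average variance estimation (MAVE) \cite{Xia} and the conditional variance estimator (CVE) of Fertl and Bura \cite{FB}, drop this \emph{linearity condition} at the price of a nonconvex problem. CVE minimizes, over a Stiefel manifold, the average variance of $Y$ in thin parallel slices of the predictor space. Fertl and Bura prove that the global minimizer is consistent for fixed $p$. They compute it by descent from random starting values, and they propose to use it also when $p$ is comparable to $n$ or larger. Their theory covers neither the descent nor the high-dimensional use. We therefore ask whether a conditional variance method can have three properties at once: no linearity condition, a guarantee for the solution that is actually computed, and a sample size of order at most $p$.

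Earlier guarantees of this kind mostly rely on a normal or spherical law of $X$. For normal predictors, Bietti, Bruna and Pillaud-Vivien \cite{BBP} prove global convergence of the population gradient flow of the conditional variance, and \cite{CM,DIKZ,DLB} recover the subspace by adding directions found from conditional moments. Single-index models with spherical or nearly normal predictors are treated in \cite{BPZ,JKMS}, and robust learning under log-concave predictors in \cite{DKM}. Distribution-free prediction is possible for one index and a monotone link \cite{KKKS}. Mean-field Langevin dynamics learns multi-index models with a sample size governed by an effective dimension, but may need exponential time \cite{MWE}. A Riemannian stochastic algorithm for MAVE is given in \cite{PP}. Some restriction on the link is to be expected: even for normal predictors there are smooth links for which statistical query and low-degree methods need an arbitrarily high power of $p$ observations \cite{DPLB}.

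We obtain all three properties for a relaxed form of CVE. The predictors follow a mixture of normal laws with arbitrary means, covariances and mixing distribution, subject only to finite variance and the nondegeneracy condition (A.2) below. The link must satisfy one of two conditions, (C.1) or the weaker (C.2). Both involve only $g$ and the $k$-dimensional law of $B^TX$. Let $d_\rho\le p$ be the effective dimension defined in (A.3).
\begin{itemize}
\item Under (C.1), if $n\ge Cd_\rho$, then with high probability every stationary point of the sample objective leads to an accurate estimate (Theorem~\ref{main}). A point with the same guarantee is found in polynomial time (Theorem~\ref{alg1}).
\item Under (C.2), which admits many even links, a second polynomial-time algorithm succeeds when $n\ge Cd_\rho$ (Theorem~\ref{alg2}).
\end{itemize}
We know of no earlier guarantee of either kind for several indices and predictors of this generality. The results concern the relaxed objective, not the original one.

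Several ingredients are borrowed. Learning the metric of a kernel smoother appears in \cite{HJPS,DJS,WT}, and stationary points of related feature selection criteria are studied in \cite{RLJ}. Ensembles of responses were introduced for CVE in \cite{FBe}. Our gradient formula is a version of identities for Gaussian channels \cite{PaPa} and stochastic localization \cite{Eldan}, where noisy linear measurements are used to make conditional covariances small. The new steps are to show that stationarity forces these covariances to be small, and that small covariances identify $\spn\{B\}$ uniformly in $p$ and in the law of the remaining predictors.

\section{Motivation}

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert space norms, $P_N$ for the orthogonal projection on a subspace $N$, and $Z=B^TX$. The following assumptions are used as needed. The longer proofs are in the Appendix.

\begin{Aone}
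Model \eqref{model} holds with $g$ continuous, $\Sigma$ finite and positive definite, and $B^T\Sigma B=I_k$. The characteristic function of $\epsilon$ does not vanish identically on any interval.
\end{Aone}

\begin{Atwo}
Given some latent variable $\xi$, $X\sim N(\mu_\xi,\Omega_\xi)$. Moreover $\Pb(\Omega_\xi\succeq t\Sigma)\ge1-\omega(t)$ for $0<t\le1$, where $\omega(t)\to0$ as $t\to0$.
\end{Atwo}

\begin{Athree}
The ridge parameter $\rho\ge0$ satisfies $\rho\|B\|^2\le k$. We set $d_\rho=\tr\{\Sigma(\Sigma+\rho I_p)^{-1}\}$.
\end{Athree}

The \emph{model constants} are $k$, $g$, $\omega$ and the laws of $Z$ and $\epsilon$. Constants in our theorems may depend on these. They do not otherwise depend on $p$, $\Sigma$, $B$, $\rho$ or the law of $X$.

\begin{remark}
Let $S$ be any random vector with covariance $\Sigma$, and let $\Gamma\sim N(0,\Sigma)$ be independent of it. For every $\tau\in(0,1]$, the vector $X=\sqrt{1-\tau}\,S+\sqrt\tau\,\Gamma$ satisfies (A.2) with $\omega(t)=1_{\{t>\tau\}}$. Multivariate $t$ laws with more than two degrees of freedom also satisfy (A.2), with $\omega$ free of $p$. Thus the predictors may be skewed, multimodal, heavy-tailed and nonlinearly dependent. Assumption (A.3) always holds for $\rho=0$, and $d_0=p$.
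\end{remark}

To state the condition on the link, put $\varphi_1(z)=z$ and $\varphi_2(z)=(z,zz^T)$.

\begin{definition}
For $j\in\{1,2\}$ and an affine subspace $F\subset\real^k$, let
\[
\core_j(F)=\bigcap_I\overline{\operatorname{conv}}\,\{\varphi_j(z):z\in F,\ g(z)\in I\},
\]
where $I$ ranges over the open intervals that meet $g(F)$.
\end{definition}

The core is closed and convex, and is often empty or a single point. For $j=1$ it consists of the points that are surrounded by every level set of $g$ in $F$.

\begin{Cj}
For every linear subspace $N\neq\{0\}$ of $\real^k$, with positive probability
\[
\E\big(\varphi_j(Z)\mid g(Z),P_{N^\perp}Z\big)\notin\core_j(Z+N).
\]
\end{Cj}

Both conditions are invariant under invertible affine changes of $Z$. Projecting on the first component of $\varphi_2$ shows that (C.1) implies (C.2). By convexity, it suffices to verify the condition with $g(Z)$ omitted from the conditioning. For $k=1$, for example, (C.1) holds if $g$ takes some interval of values only on a closed half-line that excludes $\E Z$. Section~\ref{examples} gives further examples.

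\subsection{The relaxed objective function}

Let $\psi(y)$ be the function $s\mapsto(\cos sy,\sin sy)$, regarded as an element of $L^2(N(0,1);\real^2)$. Then
\[
\langle\psi(y),\psi(y')\rangle=\kappa(y,y'):=e^{-(y-y')^2/2}.
\]
The map $\psi$ is $1$-Lipschitz and has unit norm. Also $\|\psi(y)-m\|^2\le2$ for every $m$ in the closed convex hull of its range.

\begin{definition}
For a $p\times p$ matrix $M\succeq0$, let $O=M^{1/2}X+\zeta$, where $\zeta\sim N(0,I_p)$ is independent of $(X,Y)$. Define
\begin{align*}
L(M)&=\E\|\psi(Y)-\E(\psi(Y)\mid O)\|^2,\\
D_j(M)&=\E\|\cov(\varphi_j(Z),\psi(Y)\mid O)\|,\\
Q(M)&=B^T(\Sigma^{-1}+M)^{-1}B .
\end{align*}
\end{definition}

Conditioning on $O$ selects a soft slice, which is thin in the directions where $M$ is large. Nothing changes if $O$ is replaced by $W^TX+\zeta$, where $WW^T=M$ and $\zeta$ has the matching dimension. The matrix $Q(M)\preceq I_k$ is the error covariance of the best affine predictor of $Z$ from $O$. It decreases in $M$, and
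\begin{equation}\label{Qvar}
\tr Q(M)=\min_\alpha\big\{\|\Sigma^{1/2}(B-W\alpha)\|^2+\|\alpha\|^2\big\}.
\end{equation}
So a small $\tr Q(M)$ means that the thin directions nearly contain $\spn\{B\}$. The next theorem deduces this from a condition on conditional covariances.

\begin{thm}\label{ident}
Assume (A.1), (A.2) and (C.$j$). For every $\delta>0$ there is $\theta>0$, depending only on $\delta$ and the model constants, such that for all $M\succeq0$,
\[
D_j(M)\le\theta\quad\Longrightarrow\quad\tr Q(M)\le\delta .
\]
\end{thm}

\begin{proof}
Suppose not. Then there are models with the same constants, possibly of growing dimension, and matrices $M_l$ such that $D_j(M_l)\to0$ and $Q_l=Q(M_l)\to Q\ne0$. Let $N$ be the range of $Q$. Let $\pi_l$ be the conditional law of $Z$ given $O$ in the $l$th model. It is a random probability measure on $\real^k$ whose mean is the fixed law $P_Z$.

Choose a continuous superlinear $\Psi\ge0$ with $\E\Psi(\|Z\|^2)<\infty$. The sets $\{\pi:\int\Psi(\|z\|^2)d\pi\le c\}$ are compact in the quadratic Wasserstein metric. By Markov's inequality, a subsequence of $\pi_l$ therefore converges in distribution in this metric to a random measure $\pi$, whose mean is $P_Z$. We derive three almost sure properties of $\pi$.

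\emph{(i) All level sets have the same moments.} The function $\bar\psi(z)=\E\psi(g(z)+\epsilon)$ is bounded and continuous, and $D_j(M_l)=\E\|\cov_{\pi_l}(\varphi_j,\bar\psi)\|$. This covariance is continuous in the measure, so $\cov_\pi(\varphi_j,\bar\psi)=0$. With $m_\pi=\int\varphi_j\,d\pi$, this says that
\[
\E e^{is\epsilon}\int(\varphi_j(z)-m_\pi)e^{isg(z)}\,d\pi(z)=0
\]
for almost every $s$. By (A.1) and continuity, the integral vanishes for all $s$. Uniqueness of Fourier transforms gives
\begin{equation}\label{balance}
\int_{\{g\in I\}}(\varphi_j-m_\pi)\,d\pi=0\qquad\text{for every Borel set }I.
\end{equation}

\emph{(ii) $\pi$ is carried by one translate $F_\pi$ of $N$.} For $a\perp N$ we have $\E\var_{\pi_l}(a^Tz)\le a^TQ_la\to0$, and hence $\var_\pi(a^Tz)=0$.

\emph{(iii) The support of $\pi$ is all of $F_\pi$.} Fix $t\in(0,1]$. By (A.2) we may realize $X$ so that $X=S+\sqrt t\,\Gamma$ on an event $G$ of probability at least $1-\omega(t)$, with $\Gamma\sim N(0,\Sigma)$ independent of $(G,S)$. On $G$, given $S$ and $O$, the vector $Z$ is normal with covariance
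\[
tB^T(\Sigma^{-1}+tM_l)^{-1}B\succeq tQ_l .
\]
Let $b_t(\pi,Q)$ be the supremum of the masses of positive measures $\nu$ with $\nu*N(0,tQ)\le\pi$. We have shown that $b_t(\pi_l,Q_l)\ge\Pb(G\mid O)$. The function $b_t\le1$ is upper semicontinuous: along a convergent sequence of arguments, admissible measures $\nu$ are tight and their limits are admissible. Hence $\E b_t(\pi,Q)\ge1-\omega(t)$. Letting $t\to0$, we find that almost surely $\pi$ dominates a nonzero measure of the form $\nu*N(0,tQ)$. The support of such a measure contains a translate of $N$, which must be $F_\pi$.

Now let $I$ be an open interval that meets $g(F_\pi)$. By (iii) and the continuity of $g$, the set $\{z\in F_\pi:g(z)\in I\}$ has positive mass. By \eqref{balance}, $m_\pi$ is the average of $\varphi_j$ over this set. Thus $m_\pi\in\core_j(F_\pi)$.

Finally, draw $Z$ from $\pi$, so that $Z\sim P_Z$ and $F_\pi=Z+N$. Equation \eqref{balance} says that $\E(\varphi_j(Z)\mid\pi,g(Z))=m_\pi$, and $P_{N^\perp}Z$ is a function of $\pi$. Therefore
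\[
\E\big(\varphi_j(Z)\mid g(Z),P_{N^\perp}Z\big)=\E\big(m_\pi\mid g(Z),P_{N^\perp}Z\big).
\]
The right side lies almost surely in $\core_j(Z+N)$, because this closed convex set is determined by $P_{N^\perp}Z$. This contradicts (C.$j$).
\end{proof}

\section{Estimation}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an independent sample with empirical law $P_n$. Let $\bar X$ and $\Sigma_n$ be the mean and covariance of $X$ under $P_n$, and put $A_n=\Sigma_n+\rho I_p$.

\subsection{The estimator of $L(M)$ and its uniform convergence}

\begin{definition}
$L_n$ and $D_{j,n}$ are the functions $L$ and $D_j$ computed under $P_n$. For a bandwidth $h>0$, the parameter space is
\[
\Mc_h=\{M\succeq0:\tr(MA_n)\le1/h\}.
\]
\end{definition}

Explicitly, let $w_l=w_l(i,\zeta)$ be proportional to $\exp(-\|M^{1/2}(X_i-X_l)+\zeta\|^2/2)$, with $\sum_lw_l=1$. Then
\begin{equation}\label{Ln}
L_n(M)=\frac1n\sum_i\E_\zeta\sum_{l,m}w_lw_m\{1-\kappa(Y_l,Y_m)\}.
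\end{equation}
The objective of \cite{FB} with the exponential kernel is recovered by taking $M$ to be $2/h$ times a projection of rank $k$, setting $\zeta=0$, and using $y$ in place of $\psi(y)$. The set $\Mc_h$ is convex, but $L_n$ is in general not a convex function.

With $\bar X_w=\sum_lw_lX_l$, define
\begin{equation}\label{Gn}
G_n(M)=\frac1n\sum_i\E_\zeta\sum_{l,m}w_lw_m\,\kappa(Y_l,Y_m)(X_l-\bar X_w)(X_m-\bar X_w)^T .
\end{equation}
Equivalently, $u^TG_n(M)u=\E\|\cov(u^TX,\psi(Y)\mid O)\|^2$ under $P_n$. The next theorem holds for every data set.

\begin{thm}\label{gradient}
Let $M,M'\succeq0$.
\begin{itemize}
\item[(a)] Along $M_s=M+s(M'-M)$, $0\le s\le1$, we have $\frac{d}{ds}L_n(M_s)=-\tr\{(M'-M)G_n(M_s)\}$.
\item[(b)] $\tr\{MG_n(M)\}\le\frac12\{\tr(M\Sigma_n)\}^{1/2}$.
\item[(c)] If $u^T\Sigma_nu\le1$, then $L_n(M)-L_n(M+uu^T/n)\ge u^TG_n(M)u/(2n)$.
\end{itemize}
\end{thm}

We call $M\in\Mc_h$ \emph{stationary} if the derivative of $L_n$ from $M$ towards every $M'\in\Mc_h$ is nonnegative. Every local minimizer is stationary. Suppose $A_n$ is invertible, and take $M'=uu^T/(h\,u^TA_nu)$. At a stationary point, (a) and (b) give
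\[
\frac{u^TG_n(M)u}{h\,u^TA_nu}\le\tr\{MG_n(M)\}\le\frac1{2\sqrt h}.
\]
In particular, every stationary point satisfies
\begin{equation}\label{flat}
G_n(M)\preceq\sqrt h\,A_n .
\end{equation}
Evaluated at the columns of $B$, this makes $D_{1,n}(M)$ small. It remains to pass from the sample to the population.

\begin{thm}\label{uniform}
Fix $h>0$. Along any sequence of models that satisfy (A.1)--(A.3) with the same model constants and $d_\rho/n\to0$,
\[
\sup_{M\in\Mc_h}\Big\{|L_n(M)-L(M)|+\sum_{j=1}^2|D_{j,n}(M)-D_j(M)|\Big\}\to0\quad\text{in probability.}
\]
\end{thm}

\subsection{The relaxed conditional variance estimator}

A stationary point may have rank above $k$. We extract a $k$-dimensional subspace from it by a search whose dimension is bounded independently of $p$. Let $h\le1/k$.

\begin{definition}
For $M\in\Mc_h$, let $E(M)$ be the span of $r=\min(p,\lceil1/h\rceil)$ leading eigenvectors of $MA_n$. Consider the matrices $U\in\real^{p\times k}$ with columns in $E(M)$ and $U^TA_nU=I_k$. The estimator $\widehat B(M)$ is any such $U$ that minimizes $L_n(UU^T/h)$ to within $h$.
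\end{definition}

We measure its error by
\[
\Delta(U)=\min_\alpha\|\Sigma^{1/2}(B-U\alpha)\|^2,
\]
which is $k$ minus the sum of the squared canonical correlations of $U^TX$ and $B^TX$. If $\Sigma=I_p$, it equals $\|P_{\spn\{U\}}-P_{\spn\{B\}}\|^2/2$. Our main result follows.

\begin{thm}\label{main}
Assume (A.1)--(A.3) and (C.1). For every $\delta>0$ there is $h_0>0$, and for every $h\le h_0$ there is $C<\infty$, with the following property. If $n\ge Cd_\rho$, then with probability at least $1-\delta$ the matrix $A_n$ is invertible and
\[
\tr Q(M)\le\delta,\qquad\Delta(\widehat B(M))\le\delta
\]
hold simultaneously for all stationary points $M$ of $L_n$ on $\Mc_h$, and indeed for all $M\in\Mc_h$ that satisfy \eqref{flat}. Here $h_0$ depends only on $\delta$ and the model constants, and $C$ depends in addition on $h$.
\end{thm}

\begin{remark}
If $d_\rho/n\to0$ and $h\to0$ slowly enough, any choice of stationary points gives a consistent estimator. For $\rho=0$ the requirement is $p/n\to0$, with no condition on the eigenvalues of $\Sigma$. This cannot be weakened, since it is already necessary in the normal linear model. For $\rho>0$, $p$ may greatly exceed $n$. If $\|B\|$ is bounded and the $i$th eigenvalue of $\Sigma$ is at most $i^{-1/2}$, a small fixed $\rho$ gives $d_\rho=O(\sqrt p)$, so that $p=o(n^2)$ is allowed without sparsity.
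\end{remark}

\section{Optimization Algorithm}

By Theorem~\ref{main}, any method that reaches \eqref{flat} within $\Mc_h$ may be used, and restarts are unnecessary. Here is one such method. Running times count real arithmetic operations and draws of random numbers.

\medskip
\noindent\textbf{Algorithm 1.} Set $M=0$ and repeat the following steps.
\begin{enumerate}
\item Estimate $G_n(M)$ by an average $\widehat G$ over independent draws of $(i,\zeta)$ in \eqref{Gn}.
\item Find $u$ that maximizes $u^T\widehat Gu$ subject to $u^TA_nu=1$.
\item If $u^T\widehat Gu>3\sqrt h/4$, replace $M$ by $M+uu^T/n$. Otherwise stop and return $\widehat B(M)$.
\end{enumerate}

\begin{thm}\label{alg1}
Let $h\le\min(1/16,1/k)$ and $\delta>0$, and let $A_n$ be invertible. With polynomially many draws in step 1, and with probability at least $1-\delta$ over the draws, Algorithm 1 stops after at most $4n/\sqrt h$ updates at a point of $\Mc_h$ that satisfies \eqref{flat}, and returns a valid $\widehat B(M)$. Its running time is a fixed polynomial in $n$ and $p$, multiplied by a constant that depends on $h$, $k$ and $\delta$.
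\end{thm}

\subsection{Symmetric links}

Some asymmetry is needed if the gradient is to detect $B$. Suppose that $\E(Z\mid Y)$ is constant and that $X-\Sigma BZ$ is independent of $Z$. Then the population gradient vanishes at every $M$ with $M\Sigma B=0$, although $O$ is independent of $Y$ there.

Under (C.2) one can leave such points by using second moments. Write $M=WW^T$, $x_i=(1,(X_i-\bar X)^T)^T$ and $\bar A=\operatorname{diag}(1,A_n)$. The constants $K,K_2,c_2,t,m_0$ and the finite lists below are specified in the Appendix. They do not depend on $n$ or $p$.

\medskip
\noindent\textbf{Algorithm 2.} Start from a matrix $W$ with no columns, and perform $m_0$ rounds of the following steps.
\begin{enumerate}
\item For each function $a'$ in a finite list, put $a_i'=a'(W^T(X_i-\bar X),Y_i)$. Maximize the concave function
\begin{equation}\label{Phi}
\Phi(H)=\frac1n\sum_i\big\{(a_i')_+\min(x_i^THx_i,K)-(a_i')_-\,x_i^THx_i\big\}
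\end{equation}
over $H\succeq0$ with $\tr(H\bar A)\le c_2$.
\item For each solution $H$, draw a fixed number of vectors $u=(u_0,u_1)\in\real\times\real^p$ from $N(0,H)$. Keep those with $u^T\bar Au\le K_2$.
\item Among the columns $tu_1$ so obtained and the zero column, append to $W$ one that gives the smallest Monte Carlo estimate of $L_n$.
\end{enumerate}
Return $\widehat B(WW^T)$.

\medskip
Truncating only the positive terms in \eqref{Phi} preserves concavity and prevents a few large observations from determining the direction.

\begin{thm}\label{alg2}
Assume (A.1)--(A.3) and (C.2). For every $\delta>0$, the tuning constants, $h$ and $C$ can be chosen, depending only on $\delta$ and the model constants, so that the following holds. If $n\ge Cd_\rho$, then with probability at least $1-\delta$ Algorithm 2 returns $\widehat B$ with $\Delta(\widehat B)\le\delta$. Its running time is a fixed polynomial in $n$ and $p$, multiplied by a constant that depends on $\delta$ and the model constants.
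\end{thm}

\section{Examples}\label{examples}

Under (A.2) the vector $Z$ has a positive density. No further property of the predictor law is used below, apart from the stated moments of $Z$.

\begin{prop}\label{ex}
Let $G$ be continuous and strictly monotone.
\begin{itemize}
\item[(a)] Let $k=1$. Suppose that a polynomial $q$ of degree at most $j$ is nonnegative on $g^{-1}(I)$, for some open interval $I$ that meets the range of $g$, and that $\E q(Z)<0$. Then (C.$j$) holds.
\item[(b)] Let $g(z)=G\{(z-a)^TH(z-a)\}$ with $H\succ0$. Then (C.1) holds if no proper $H$-invariant subspace contains $a-\E Z$. This is the case for almost every $(H,a)$.
\item[(c)] The link $g(z)=z_1/\{0.5+(1.5+z_2)^2\}$ satisfies (C.1) if $\E Z_2\ne-1.5$.
\item[(d)] Let $g=G\circ q$, where $q$ is either a polynomial of degree at most two that is not constant along any direction, or a strictly convex function that tends to infinity. Then (C.2) holds.
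\end{itemize}
\end{prop}

\begin{proof}
(a) The polynomial $q$ is an affine function of $\varphi_j$. This function is nonnegative on the core and negative at $\E\varphi_j(Z)$.

(b) Take $\E Z=0$. The core of $z+N$ contains at most the minimizer of the quadratic on $z+N$, which is affine in $P_{N^\perp}z$. If (C.1) fails at $N$, then $\E(Z\mid P_{N^\perp}Z)$ equals this minimizer. Being affine, it also equals $P_{N^\perp}Z$, since $\var(Z)=I_k$. Hence $P_NH(x-a)=0$ for all $x\perp N$. So $N^\perp$ is $H$-invariant and contains $a$.

(c) Unless $N$ is the second coordinate axis, $g$ takes both signs on each translate of $N$. Since $g$ has the sign of $z_1$ and $|z_1|\ge|g|/2$, the core is empty. If $N$ is that axis and $z_1\ne0$, the core contains at most the point $(z_1,-1.5)$. Failure of (C.1) would then force $\E Z_2=-1.5$.

(d) A polynomial $q$ as stated is nonconstant on almost every translate of $N$. It is affine in $\varphi_2$, so the core of such a translate is empty. For strictly convex $q$, the core contains at most $\varphi_2(z^*)$, where $z^*$ minimizes $q$ on the translate. Failure of (C.2) would give $\var(Z\mid P_{N^\perp}Z)=0$, which is impossible.
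\end{proof}

Part (a) with $j=1$ covers every nonconstant monotone link, and every bounded continuous link plus a nonzero linear term. With $j=2$ it covers $g=\cos$ when $\E Z^2<\pi^2$: take $I$ to be a short interval around $-1$, and $q(z)=z^2-c$ with $\E Z^2<c<\pi^2$. Among the simulation models of \cite{FB}, M4 therefore satisfies (C.1), and M1, M3 and M6 satisfy (C.2).

\section{Discussion}

Once the metric of the slices is learned and their centers are jittered, the gradient of the conditional variance is minus a mean square of conditional covariances. A scaling argument makes this gradient small at every stationary point. The normal component of the predictors ensures that each slice explores all index directions that have not yet been resolved. Conditions (C.1) and (C.2) then supply a direction of improvement, however the remaining predictors depend on the indices.

The results have limits. Theorem~\ref{ident} is proved by compactness, so we obtain the order of the sample size in $d_\rho$ but no rate in $\delta$. The constants, including the cost of the final search, may be large, and we have not studied numerical performance. Assumption (A.2) excludes bounded predictors. We do not claim that (C.2) is necessary for polynomial-time recovery with $n$ of order $p$.

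\begin{thebibliography}{99}

\bibitem{BBP} A. Bietti, J. Bruna and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.

\bibitem{BPZ} J. Bruna, L. Pillaud-Vivien and A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804, 2023.

\bibitem{CM} S. Chen and R. Meka. Learning polynomials in few relevant dimensions. \emph{Conference on Learning Theory}, 2020.

\bibitem{DJS} A. Dalalyan, A. Juditsky and V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. \emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem{DLB} A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

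\bibitem{DIKZ} I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

\bibitem{DKM} I. Diakonikolas, D. M. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem{FB} L. Fertl and E. Bura. Conditional variance estimator for sufficient dimension reduction. arXiv:2102.08782, 2021.

\bibitem{FBe} L. Fertl and E. Bura. Ensemble conditional variance estimator for sufficient dimension reduction. arXiv:2102.13435, 2021.

\bibitem{HJPS} M. Hristache, A. Juditsky, J. Polzehl and V. Spokoiny. Structure adaptive approach for dimension reduction. \emph{Ann. Statist.}, 29, 2001.

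\bibitem{JKMS} N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.

\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{Li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86, 1991.

\bibitem{LZL} Q. Lin, Z. Zhao and J. S. Liu. On consistency and sparsity for sliced inverse regression in high dimensions. \emph{Ann. Statist.}, 46, 2018.

\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}, 2016.

\bibitem{MWE} A. Mousavi-Hosseini, D. Wu and M. A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.

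\bibitem{PP} T. Pautrel and F. Portier. Riemannian stochastic optimization for sufficient dimension reduction. arXiv:2606.00413, 2026.

\bibitem{PaPa} M. Payar\'o and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{RLJ} F. Ruan, K. Liu and M. I. Jordan. Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel. arXiv:2106.09387, 2021.

\bibitem{WT} K. Q. Weinberger and G. Tesauro. Metric learning for kernel regression. \emph{Artificial Intelligence and Statistics}, 2007.

\bibitem{Xia} Y. Xia, H. Tong, W. K. Li and L.-X. Zhu. An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. Ser. B}, 64, 2002.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{gradient}]
(a) Let $\eta\in\real^n$ be centered normal with covariances $J_{lm}=X_l^TM_sX_m$. Put $\ell_l=\exp(\eta_l-J_{ll}/2)$ and $\psi_l=\psi(Y_l)$. Taking densities of $O$ with respect to $N(0,I_p)$ gives
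\[
1-L_n(M_s)=\E F(\ell),\qquad F(\ell)=\frac{\|\sum_l\ell_l\psi_l\|^2}{n\sum_l\ell_l}.
\]
As functions of $\eta$, $F$ and its derivatives grow at most exponentially, so the Gaussian interpolation formula applies. Its terms that involve first derivatives of $F$ cancel against those from $J_{ll}/2$. What remains is
\[
\frac d{ds}\E F(\ell)=\frac12\sum_{l,m}X_l^T(M'-M)X_m\,\E\{\ell_l\ell_m\,\partial_l\partial_mF(\ell)\}.
\]
With $\psi_w=\sum_l\ell_l\psi_l/\sum_l\ell_l$, we have
\[
\partial_l\partial_mF=\frac{2\langle\psi_l-\psi_w,\psi_m-\psi_w\rangle}{n\sum_i\ell_i}.
\]
Returning to the law of $O$, the derivative becomes $\tr\{(M'-M)G_n(M_s)\}$. It is continuous in $s$, so the formula extends to the endpoints.

(b) Work under $P_n$. Let $S=M^{1/2}(X-\bar X)$ and $m(o)=\E(\psi(Y)\mid S+\zeta=o)$. Then
\[
L_n(s^2M)\le\E\|\psi(Y)-m(sS+\zeta)\|^2,
\]
with equality at $s=1$. Both sides are differentiable there, so their derivatives agree. Using (a) on the left, and differentiating the normal density on the right,
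\[
-2\tr\{MG_n(M)\}=\E\big\{\|\psi(Y)-m(S+\zeta)\|^2\,S^T\zeta\big\}.
\]
The squared norm lies in $[0,2]$ and $\E S^T\zeta=0$. So the right side has modulus at most $\E|S^T\zeta|\le\{\tr(M\Sigma_n)\}^{1/2}$.

(c) Let $T=u^TX$. Adding $uu^T/n$ to $M$ amounts to observing $T/\sqrt n+\zeta'$ as well, with a new standard normal $\zeta'$. Given $O$, linear regression on this variable lowers the mean squared error by
\[
\frac{\|\cov(T,\psi(Y)\mid O)\|^2}{n+\var(T\mid O)}.
\]
Finally, $\var(T\mid O)\le\max_l\{u^T(X_l-\bar X)\}^2\le n$.
\end{proof}

\noindent\textit{Normalization.} To prove a statement of the form ``with probability at least $1-\delta$ when $n\ge Cd_\rho$'', it suffices to consider an arbitrary sequence of models with the same constants and $d_\rho/n\to0$. We do so from now on.

All our constructions are equivariant under affine changes of $X$, provided $A_n$ is transformed like a covariance matrix. We may therefore replace $X$ by $(\Sigma+\rho I_p)^{-1/2}(X-\E X)$ and $B$ by $(\Sigma+\rho I_p)^{1/2}B$, leaving $Z$ unchanged. Then
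\[
\E X=0,\quad\Sigma\preceq I_p,\quad\tr\Sigma=d_\rho,\quad A_n=\Sigma_n+I_p-\Sigma,\quad\|B\|^2\le2k .
\]
Since $k=\tr(B^T\Sigma B)\le2kd_\rho$, we have $n\to\infty$.

\begin{lemma}\label{event}
Under (A.1)--(A.3) there is $c_1\ge1$, depending only on $\omega$, such that with probability tending to one
\begin{equation}\label{good}
I_p\preceq c_1A_n,\qquad P_n(XX^T)\preceq c_1A_n,\qquad\tr(B^TA_nB)\le3k .
\end{equation}
\end{lemma}

\begin{proof}
Choose $t$ with $\omega(t)\le1/2$. For a unit vector $u$, (A.2) gives $\Pb\{(u^TX)^2\ge t\,u^T\Sigma u/4\}\ge1/4$. Hence $\E\min\{(u^TX)^2,1\}\ge t\,u^T\Sigma u/16$. By symmetrization and contraction,
\[
\E\sup_{\|u\|\le1}\big|(P_n-P)\min\{(u^TX)^2,1\}\big|\le8(d_\rho/n)^{1/2},
\]
where $P$ is the law of $(X,Y)$. Also $\E\|\bar X\|^2=d_\rho/n$. Thus $A_n\succeq(t/32)I_p$ and $\|\bar X\|\le1$ with probability tending to one. Since $P_n(XX^T)\preceq A_n+\bar X\bar X^T$, the first two claims hold with $c_1=1+32/t$. The last follows from $\tr\{B^T(I_p-\Sigma)B\}\le k$ and the law of large numbers for $Z$.
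\end{proof}

On the event \eqref{good}, let $(\lambda_i,v_i)$ be the eigenpairs of $A_n^{1/2}MA_n^{1/2}$ in decreasing order, for $M\in\Mc_h$. Let $W$ have columns $\lambda_i^{1/2}A_n^{-1/2}v_i$. Then
\begin{equation}\label{factor}
WW^T=M,\qquad W^TA_nW=\operatorname{diag}(\lambda_i),\qquad\sum_i\lambda_i\le1/h .
\end{equation}
The vectors $A_n^{-1/2}v_i$ are the eigenvectors of $MA_n$ used to define $E(M)$.

\begin{proof}[Proof of Theorem~\ref{uniform}]
Work on the event \eqref{good} and put $R=c_1/h$. Let $\gamma=N(0,I_p)$, $\ell(s,o)=\exp(s^To-\|s\|^2/2)$ and $S=W^TX$. For $P'\in\{P,P_n\}$, and a fixed integrable function $f$ of $(Z,Y)$ with values in a separable Hilbert space, let $t_f^{P'}(o)=P'\{f\,\ell(S,o)\}$. We first show that
\begin{equation}\label{L1}
\sup_{M\in\Mc_h}\int\|t_f^{P_n}-t_f^P\|\,d\gamma\to0\quad\text{in probability.}
\end{equation}
We have $\int\ell(s,o)\,d\gamma(o)=1$, and the law of $(Z,Y)$ is fixed. Approximating $f$ in $L^1$ by simple functions, we may therefore assume that $f$ is real and $|f|\le1$.

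\emph{Step 1: reduction to bounded rank.} Fix an integer $q$, padding $W$ with zero columns if $q>p$. Split $W=(W_1,W_2)$ after $q$ columns, and split $S=(S_1,S_2)$ accordingly. Let a tilde denote an independent copy under $P'$. By \eqref{good} and \eqref{factor}, for both choices of $P'$,
\[
\E\|S\|^2\le R,\qquad\E(S_2^T\tilde S_2)^2=\|W_2^TP'(XX^T)W_2\|^2\le c_1^2\sum_{i>q}\lambda_i^2\le R^2/q .
\]
Put $\chi=1_{\{\|S\|^2\le K\}}$. From $\int\ell(s,o)\ell(\tilde s,o)\,d\gamma(o)=e^{s^T\tilde s}$ we obtain
\[
\int\Big(P'\big[f\chi\{\ell(S,o)-\ell((S_1,0),o)\}\big]\Big)^2d\gamma(o)
=\E\big\{f\tilde f\chi\tilde\chi\,(e^{S^T\tilde S}-e^{S_1^T\tilde S_1})\big\}\le\frac{e^KR}{\sqrt q}.
\]
So replacing $S$ by $(S_1,0)$ changes $t_f^{P'}$ in $L^1(\gamma)$ by at most $2R/K+(e^KR/\sqrt q)^{1/2}$. This is as small as we wish, uniformly in $M$, if first $K$ and then $q$ is chosen large.

\emph{Step 2: bounded rank.} Let $\phi$ be the standard normal density on $\real^q$. It remains to bound
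\[
\int_{\real^q}\big|(P_n-P)\{f\,\phi(o-W_1^TX)\}\big|\,do,
\]
where $\|W_1\|^2\le R$ by \eqref{good}. By Markov's inequality, the region $\|o\|>T$ contributes at most $2(R+q)/T^2$.

For fixed $o$ we use symmetrization and the vector contraction inequality \cite{Maurer}. It states that, for $1$-Lipschitz functions $F_i:\real^q\to\real$, a set of tuples $(s_1,\dots,s_n)$ of vectors in $\real^q$, and independent random signs,
\[
\E\sup\sum_i\sigma_iF_i(s_i)\le\sqrt2\,\E\sup\sum_{i,l}\sigma_{il}s_{il}.
\]
For $s_i=W_1^TX_i$ the right side, averaged over the sample, is at most $(2qRnd_\rho)^{1/2}$. Taking $F_i(s)=\pm f_i\{\phi(o-s)-\phi(o)\}$ gives
\[
\E\sup_{\|W_1\|^2\le R}\big|(P_n-P)\{f\,\phi(o-W_1^TX)\}\big|\le c\,\big\{(qRd_\rho/n)^{1/2}+n^{-1/2}\big\}
\]
with an absolute constant $c$. Integrating over $\|o\|\le T$, and then letting $T$ grow, proves \eqref{L1}.

\emph{Step 3: the functionals.} Under either law,
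\[
1-L=\int\frac{\|t_\psi\|^2}{t_1}\,d\gamma,\qquad
D_j=\int\Big\|t_{\varphi_j\otimes\psi}-\frac{t_{\varphi_j}\otimes t_\psi}{t_1}\Big\|\,d\gamma .
\]
The first integrand is Lipschitz on the convex cone $\|t_\psi\|\le t_1$. The second is Lipschitz if in addition $\|t_{\varphi_j}\|\le Kt_1$. This holds once $\varphi_j$ is replaced by $\varphi_j1_{\{\|\varphi_j\|\le K\}}$. The replacement changes $D_j$ by at most $2P'(\|\varphi_j\|1_{\{\|\varphi_j\|>K\}})$, uniformly in $M$. So \eqref{L1} proves the theorem.
\end{proof}

The next lemma justifies the final search.

\begin{lemma}\label{extract}
Assume (A.1)--(A.3) and (C.2). For every $\delta>0$ there is $\delta'\in(0,\min(\delta,1/k)]$, depending only on $\delta$ and the model constants, with the following property. For each fixed $h\le\delta'$, with probability tending to one, every $M\in\Mc_h$ with $\tr Q(M)\le\delta'$ satisfies $\Delta(\widehat B(M))\le\delta$.
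\end{lemma}

\begin{proof}
With $\bar\psi$ as in the proof of Theorem~\ref{ident}, let
\[
e(M)=L(M)-\E\|\psi(Y)-\bar\psi(Z)\|^2=\E\|\bar\psi(Z)-\E(\bar\psi(Z)\mid O)\|^2 .
\]
We claim that each of $e(M)$ and $\tr Q(M)$ is small when the other is, uniformly over $M$ and the models. In one direction, $e(M)\le\E\|\bar\psi(Z)-\bar\psi(\hat Z)\|^2$, where $\hat Z$ is the best affine predictor of $Z$ from $O$. Here $\E\|Z-\hat Z\|^2=\tr Q(M)$, the law of $Z$ is fixed, and $\bar\psi$ is bounded and continuous. In the other direction, for every $K$,
\[
D_2(M)\le K\,e(M)^{1/2}+2\E\big(\|\varphi_2(Z)\|1_{\{\|\varphi_2(Z)\|>K\}}\big),
\]
and Theorem~\ref{ident} applies.

Now let $\tr Q(M)\le\delta'$, and split $W$ in \eqref{factor} after $r$ columns. By \eqref{Qvar} there is $\alpha$, with corresponding row blocks $\alpha_1,\alpha_2$, such that $\|\Sigma^{1/2}(B-W\alpha)\|^2+\|\alpha\|^2\le\delta'$. Since $\lambda_i\le1$ for $i>r$, we have $\|\Sigma^{1/2}W_2\alpha_2\|^2\le c_1\delta'$. Thus $B'=W_1\alpha_1$ satisfies
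\[
\|\Sigma^{1/2}(B-B')\|^2\le2(1+c_1)\delta',\qquad\tr(B'^TA_nB')\le\delta'/h .
\]
Let $U$ be an $A_n$-orthonormal basis of a $k$-dimensional subspace of $E(M)$ that contains the columns of $B'$. Then $B'=(U/\sqrt h)\alpha'$ with $\|\alpha'\|^2\le\delta'$, and \eqref{Qvar} gives
\[
\tr Q(UU^T/h)\le(3+2c_1)\delta' .
\]
Both $UU^T/h$ and $\widehat M=\widehat B\widehat B^T/h$ lie in $\Mc_{h/k}$. Theorem~\ref{uniform} and the definition of $\widehat B$ yield $e(\widehat M)\le e(UU^T/h)+h+o_P(1)$, uniformly in $M$. By the claim, $\tr Q(\widehat M)\le\delta$ if $\delta'$ is small enough. Finally, $\Delta(\widehat B)\le\tr Q(\widehat M)$ by \eqref{Qvar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\delta'$ from Lemma~\ref{extract}, and take $\theta$ from Theorem~\ref{ident} for $j=1$ and accuracy $\delta'$. Choose $h_0\le\delta'$ with $3k\sqrt{h_0}\le\theta^2/4$, and fix $h\le h_0$. On the event \eqref{good}, every $M\in\Mc_h$ that satisfies \eqref{flat} has
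\[
D_{1,n}(M)^2\le\tr\{B^TG_n(M)B\}\le3k\sqrt h\le\theta^2/4 .
\]
By Theorem~\ref{uniform}, with probability tending to one all these $M$ have $D_1(M)\le\theta$, and hence $\tr Q(M)\le\delta'$. Lemma~\ref{extract} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alg1}]
One draw in \eqref{Gn} gives a matrix of rank at most $n$. It lies between $0$ and $nA_n$, by the variance bound in the proof of Theorem~\ref{gradient}(c). After multiplication by $A_n^{-1/2}$ on both sides, its squared Frobenius norm is at most $n^3$. By Chebyshev's inequality, polynomially many draws therefore ensure
\[
\|A_n^{-1/2}(\widehat G-G_n)A_n^{-1/2}\|\le\sqrt h/4
\]
in each of the first $\lceil4n/\sqrt h\rceil+1$ iterations, with probability at least $1-\delta/2$.

On this event each update has $u^TG_nu\ge\sqrt h/2$, and so lowers $L_n\in[0,1]$ by at least $\sqrt h/(4n)$. Hence there are at most $4n/\sqrt h$ updates, and $\tr(MA_n)\le4/\sqrt h\le1/h$. The stopping rule gives \eqref{flat}.

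For the final search, note that $N(s,I)$ and $N(s',I)$ are within $\|s-s'\|/2$ in total variation, and that the loss lies in $[0,2]$. Consequently
\[
|L_n(WW^T)-L_n(W'W'^T)|\le\|A_n^{1/2}(W-W')\| .
\]
In an $A_n$-orthonormal basis of $E(M)$, it thus suffices to search an $h^{3/2}/2$-net of the Stiefel manifold of $r\times k$ matrices, evaluating $L_n$ to within $h/4$ by Monte Carlo. The size of the net is bounded in terms of $h$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alg2}]
Take $\delta'$ from Lemma~\ref{extract}, and take $\theta$ from Theorem~\ref{ident} for $j=2$ and accuracy $\delta'$. We show that a round which begins with $D_{2,n}(WW^T)>\theta/2$ lowers $L_n$ by an amount that does not depend on the round. Put $S_i=W^T(X_i-\bar X)$, $O=S+\zeta$ and $m(o)=\E(\psi(Y)\mid O=o)$, all under $P_n$.

\emph{Step 1: a test function.} Each entry of $\varphi_2(Z)$ is a fixed linear combination of squares of the variables $T=Z_a\pm Z_b$ and $T=Z_a\pm1$. So for one of these,
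\[
\E\|\cov(T^2,\psi(Y)\mid O)\|\ge8\beta,
\]
where $\beta>0$ depends only on $\theta$ and $k$. By \eqref{good} and the law of large numbers, there are constants $c_2$ and $K$ such that, with probability tending to one, every such $T$ has the form $T_i=v^Tx_i$ with
\[
v^T\bar Av\le c_2,\qquad\frac1n\sum_iT_i^21_{\{T_i^2>K\}}\le\beta/2 .
\]
Let $b(o)$ be a unit vector in the direction of $\cov(T^2,\psi(Y)\mid O=o)$, and define
\[
a(s,y)=\E_\zeta\langle b(s+\zeta),\psi(y)-m(s+\zeta)\rangle,\qquad a_i=a(S_i,Y_i).
\]
Then $n^{-1}\sum_ia_iT_i^2\ge8\beta$. The function $a$ is bounded by $2$. It is $1$-Lipschitz in $y$, and $2$-Lipschitz in $s$ because of the normal convolution.

\emph{Step 2: the constants.} Choose $K_1\ge K$ with $\E\min(\chi_1^2,K_1/K)\ge1-\beta/(2K)$, where $\chi^2_1$ is a chi-squared variable. Put
\[
K_2=\frac{4c_2K_1}{\beta},\qquad t=\frac{8\sqrt{K_1}}{\beta},\qquad\gamma_0=\Big(\frac{\beta}{2K_1}\Big)^2,\qquad m_0=\lceil2/\gamma_0\rceil+1 .
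\]
Take $h\le\min\{\delta',(m_0t^2K_2)^{-1}\}$. Then all iterates lie in $\Mc_h$, so $n^{-1}\sum_i\|S_i\|^2\le1/h$.

The law of $Y$ is fixed. Hence, with probability tending to one, all but an arbitrarily small fraction of the points $(S_i,Y_i)$ lie in a fixed ball of dimension at most $m_0+1$. Apply the Arzel\`a--Ascoli theorem on this ball. It gives, for each round, a finite list of functions bounded by $2$, chosen independently of the data, that contains some $a'$ with
\[
\frac1n\sum_i|a_i-a_i'|\le\beta/K_1 .
\]
These are the lists used by the algorithm. For this $a'$,
\[
\Phi(vv^T)\ge\frac1n\sum_ia_i'\min(T_i^2,K)-\beta\ge\frac1n\sum_ia_iT_i^2-3\beta\ge5\beta .
\]
Maximizing \eqref{Phi} to within $\beta$ is a semidefinite program that can be solved in polynomial time. It yields $H$ with $\Phi(H)\ge4\beta$.

\emph{Step 3: rounding.} Let $u\sim N(0,H)$ and $f_i=\min\{(u^Tx_i)^2,K_1\}$. By the choice of $K_1$,
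\[
\min(x_i^THx_i,K)-\beta/2\le\E_uf_i\le x_i^THx_i .
\]
Thus $\E_u\,n^{-1}\sum_ia_i'f_i\ge3\beta$, and so $\E_u\,n^{-1}\sum_ia_if_i\ge2\beta$. The average $n^{-1}\sum_ia_if_i$ never exceeds $2K_1$, so it is at least $\beta$ with probability at least $\beta/(2K_1)$. By Markov's inequality, $u^T\bar Au>K_2$ has probability at most $\beta/(4K_1)$. A constant number of draws therefore contains, with probability as close to one as we wish, a retained $u$ with $n^{-1}\sum_ia_if_i\ge\beta$.

\emph{Step 4: the decrease.} Appending $tu_1$ adds the observation $O'=tu_1^T(X-\bar X)+\zeta'$. The function $\hat f=\min\{(u_0+O'/t)^2,K_1\}$ satisfies $\E|\hat f-f|\le2\sqrt{K_1}/t=\beta/4$. With $m'=\E(\psi(Y)\mid O,O')$,
\[
\beta/2\le\E\{\hat f\,\langle b(O),\psi(Y)-m(O)\rangle\}=\E\{\hat f\,\langle b(O),m'-m(O)\rangle\}\le K_1\{\E\|m'-m(O)\|^2\}^{1/2}.
\]
The last expectation is the decrease of $L_n$, which is therefore at least $\gamma_0$. If $L_n$ is evaluated to within $\gamma_0/4$, the column actually chosen lowers it by at least $\gamma_0/2$.

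Choose the numbers of draws so that all random steps, including the final search, succeed with probability at least $1-\delta/2$. Since $0\le L_n\le1$, not all $m_0$ rounds can begin with $D_{2,n}>\theta/2$. By Theorems~\ref{uniform} and~\ref{ident}, with probability tending to one any iterate with $D_{2,n}\le\theta/2$ has $\tr Q\le\delta'$. Appending columns can only decrease $Q$, so the last iterate has $\tr Q\le\delta'$ as well. Lemma~\ref{extract} gives the bound on $\Delta$. The numbers of rounds, programs and draws are constants, and the final search was bounded in the proof of Theorem~\ref{alg1}. This gives the running time.
\end{proof}

\end{document}
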